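\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf Critical penalties for Poisson quasi-likelihood model selection in negative binomial time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We study model selection by penalized Poisson quasi-likelihood for negative binomial autoregressions whose variance may be infinite. For INGARCH models of any order, we find exactly which penalties are consistent. If the counts have tail index $\alpha<2$, the critical penalty is $n^{2/\alpha-1}$, unless the true model is a strongly overdispersed INARCH model. In that case a smaller exponent appears, which also involves the dispersion and the true order. In particular, the BIC is consistent if and only if the variance is finite. For the selection of knots in a first-order model with $\alpha<2$, the BIC finds the true model with limiting probability $1/\alpha$, $1-1/\alpha$ or $0$, according to a parity rule. A weighted criterion is shown to be consistent for every diverging sublinear penalty.

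\section{Introduction}

A common way to choose among statistical models is to minimize a contrast, increased by $\kappa_n$ times the number of parameters. The factor $\kappa_n$ is constant for the AIC and equals $\log n$ for the BIC. In a finite collection of regular models, its precise size does not matter asymptotically: the true model is recovered as soon as $\kappa_n\to\infty$ and $\kappa_n=o(n)$.

\medskip
For time series of counts, a convenient contrast is the Poisson quasi-likelihood, since it only involves the conditional mean. Its maximizer was studied by Christou and Fokianos (2014) and Ahmad and Francq (2016). Diop and Kengne (2020) proved that the penalized version selects the true model when the counts have a moment of order greater than two, and they compared the penalties $\log n$ and $n^{1/3}$ numerically. Kengne (2022) showed, for general contrasts, that every diverging sublinear penalty is consistent when the score is square integrable.

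We consider the following class, which includes the negative binomial INGARCH models of Zhu (2011) and the models with knots of Davis and Liu (2016).

\medskip
{\bf Class} $\mathcal{NB}(r,f)$: a process $\{Y_t,\ t\in\Z\}$ with values in $\N_0=\{0,1,\dots\}$ is in this class if, given $\F_{t-1}=\sigma(Y_{t-1},Y_{t-2},\dots)$, the variable $Y_t$ is negative binomial with size $r>0$ and
\begin{equation}\label{class}
\E(Y_t|\F_{t-1})=\lambda_t=f(Y_{t-1},Y_{t-2},\dots),\qquad \mathrm{Var}(Y_t|\F_{t-1})=\lambda_t+\lambda_t^2/r.
\end{equation}

Suppose that $\lambda_t$ is a function of $(Y_{t-1},\lambda_{t-1})$ with Lipschitz constants $a$ and $b$. Then $a+b<1$ ensures stationarity. To obtain a second moment, Diop and Kengne (2020, Proposition 4.1) use the stronger condition
\begin{equation}\label{DK}
(a+b)^2+a^2/r<1 .
\end{equation}
Persistent or strongly overdispersed models lie between these two conditions. Our question is: \emph{which penalties select the true model there?}

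\medskip
We answer it for collections of INGARCH$(p,q)$ models and every $r>0$ (Theorem \ref{T1}). The critical penalty has five regimes. For INGARCH$(1,1)$ data, condition (\ref{DK}) turns out to be necessary and sufficient for the consistency of the BIC. We then treat models with knots (Theorems \ref{T2} and \ref{T3}) and give a simple repair of the criterion (Theorem \ref{T4}). The overfitted models need not be identifiable, and the true parameter lies on their boundary.

\medskip
Infinite variance is not by itself an obstacle. In linear autoregressions with independent innovations, it even makes the AIC consistent (Knight, 1989). Lu and Zhu (2026) proved asymptotic normality of the Poisson quasi-maximum likelihood estimator (QMLE) in softplus models with infinite variance. Their conditional variance is linear in the mean, so the score remains square integrable. In (\ref{class}), the quadratic term passes the tail of the counts on to the score.

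Estimators with heavy-tailed scores have been studied for GARCH-type models by Hall and Yao (2003), Mikosch and Straumann (2006) and Zhang and Ling (2015). The power tails met here come from the mechanism of Kesten (1973) and Goldie (1991). Basrak and Kevei (2020) obtained such tails, and stable limits for partial sums, for branching processes with immigration in a random environment; these include the linear first-order case of (\ref{class}). The weighting in Theorem \ref{T4} follows an idea of Ling (2007). A different approach to estimation is the negative binomial quasi-likelihood of Aknouche {\it et al.} (2018). To our knowledge, the penalties required by the Poisson criterion have not been determined when its score has infinite variance.

\medskip
Section 2 describes the models, their tails and the Poisson QMLE. Section 3 states the results on model selection. Examples are given in Section 4 and proofs in Section 5.

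\section{Notation, assumptions and Poisson QMLE}

\subsection{The framework}

Fix maximal orders $\bar p\ge1$, $\bar q\ge0$ and a finite set $\Xi$ of positive integers, the candidate knots. The linear case is $\Xi=\emptyset$. For $\theta=(\omega,(a_i),(\beta_\xi),(b_j))$, let $\lambda_t(\theta)$ be the stationary solution of
\begin{equation}\label{mean}
\lambda_t(\theta)=\omega+\sum_{i=1}^{\bar p}a_iY_{t-i}+\sum_{\xi\in\Xi}\beta_\xi(Y_{t-1}-\xi)^++\sum_{j=1}^{\bar q}b_j\lambda_{t-j}(\theta).
\end{equation}
Given $0<\underline\omega<\overline\omega$ and $\tau<1$, the set $\Theta$ consists of the $\theta$ with $\omega\in[\underline\omega,\overline\omega]$ whose other coordinates are non-negative and have sum at most $\tau$. We use the following terms.
\begin{itemize}
\item A model is a triple $m=(p,q,\K)$ with $0\le p\le\bar p$, $0\le q\le\bar q$ and $\K\subseteq\Xi$. We identify it with the set of coordinates $\omega$, $(a_i)_{i\le p}$, $(\beta_\xi)_{\xi\in\K}$, $(b_j)_{j\le q}$, and $|m|$ is their number.
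\item $\Theta(m)$ is the set of $\theta\in\Theta$ that vanish outside $m$.
\item $\M$ is a collection of models that contains the true model $m^*=(p^*,q^*,\K^*)$.
\end{itemize}
The observations $Y_1,\dots,Y_n$ come from the stationary integrable solution of (\ref{class}) with $\lambda_t=\lambda_t(\theta^*)$, where $\theta^*\in\Theta(m^*)$.

\subsection{Notation and assumptions}

We write $|\cdot|$ for the $\ell^1$ norm, $\|\cdot\|$ for the associated matrix norm and $\|\cdot\|_s$ for the $L^s$ norm. The relation $u\asymp v$ means that $u/v$ is bounded away from $0$ and $\infty$. The slopes at infinity of the true model are $\bar a_1=a_1^*+\sum_\xi\beta_\xi^*$ and $\bar a_i=a_i^*$ for $i\ge2$. Set $A(z)=\sum_i\bar a_iz^i$ and $B(z)=1-\sum_jb_j^*z^j$. Two assumptions are in force throughout.
\begin{enumerate}
\item[(\textbf{A0}):] $p^*\ge1$, the coordinates of $\theta^*$ in $m^*$ are positive, $\underline\omega<\omega^*<\overline\omega$, and $\sum_i\bar a_i+\sum_jb_j^*<\tau$.
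\item[(\textbf{A1}):] $A$ and $B$ have no common root.
\end{enumerate}

Let $\eps$ be a gamma variable with shape $r$ and mean one, and let $N$ be an independent unit Poisson process. The negative binomial law with size $r$ and mean $\lambda$ is the law of $N(\lambda\eps)$. For $x=(y_1,\dots,y_{p^*},l_1,\dots,l_{q^*})$, put $\ell(x)=\sum_i\bar a_iy_i+\sum_jb_j^*l_j$ and define a random matrix $\bA$ by
\[
\bA x=\big(\eps\,\ell(x),y_1,\dots,y_{p^*-1};\ \ell(x),l_1,\dots,l_{q^*-1}\big).
\]
The second block is absent if $q^*=0$. Let $\bA^{(n)}$ be a product of $n$ independent copies of $\bA$, and set
\[
\Lambda(s)=\lim_{n\to\infty}\big(\E\|\bA^{(n)}\|^s\big)^{1/n},\qquad s\ge1 .
\]

\begin{prop}\label{P1}
The stationary integrable solution exists, is unique in law and is ergodic. The equation $\Lambda(\alpha)=1$ has a unique root $\alpha>1$, and
\[
\PP(Y_0>x)\asymp\PP(\lambda_0>x)\asymp x^{-\alpha}\qquad(x\ge1).
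\]
\end{prop}
In particular, the counts have finite variance if and only if $\alpha>2$.

\subsection{Poisson QMLE}

Let $\widehat\lambda_t(\theta)$ be $\lambda_t(\theta)$ computed with zeros in place of $Y_0,Y_{-1},\dots$. Define
\[
\widehat L_n(\theta)=\sum_{t=1}^n\big(Y_t\log\widehat\lambda_t(\theta)-\widehat\lambda_t(\theta)\big),\qquad
\widehat\theta(m)\in\underset{\theta\in\Theta(m)}{\operatorname{argmax}}\ \widehat L_n(\theta),
\]
and set
\[
v_n=1\ \text{ if }\alpha>2,\qquad v_n=\log n\ \text{ if }\alpha=2,\qquad v_n=n^{2/\alpha-1}\ \text{ if }\alpha<2 .
\]

\begin{prop}\label{P2}
\begin{enumerate}
\item $\sup_\Theta\widehat L_n-\widehat L_n(\theta^*)=O_P(v_n)$ and $\widehat\theta(m^*)-\theta^*=O_P(\sqrt{v_n/n})$.
\item If $m\not\supseteq m^*$, there is $c>0$ such that $\PP\big(\widehat L_n(\widehat\theta(m))\le\widehat L_n(\theta^*)-cn\big)\to1$.
\end{enumerate}
\end{prop}

\section{The model selection procedure and asymptotic results}

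\subsection{The penalized contrast}

Throughout, $(\kappa_n)$ is a deterministic sequence with $\kappa_n\to\infty$ and $\kappa_n=o(n)$. The procedure of Diop and Kengne (2020) selects
\begin{equation}\label{crit}
\widehat m_n\in\underset{m\in\M}{\operatorname{argmin}}\ \big\{-2\widehat L_n(\widehat\theta(m))+\kappa_n|m|\big\}.
\end{equation}
It is called consistent if $\PP(\widehat m_n=m^*)\to1$.

\subsection{Asymptotic results}

Besides the tail index, the answer involves
\[
\nu=p^*r\ \text{ if }q^*=0,\qquad \nu=\infty\ \text{ if }q^*\ge1 .
\]
This index measures how easily a burst ends abruptly. Without feedback, $p^*$ consecutive zeros erase the past, and from a level $y$ they occur with probability of order $y^{-\nu}$.

\begin{thm}\label{T1}
Assume that $\Xi=\emptyset$ and that $\M$ contains a model $m\supsetneq m^*$. The procedure is consistent if and only if $\kappa_n/v_n^*\to\infty$, where
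\[
v_n^*=\begin{cases}
1&\text{if }\alpha>2,\\
\log n&\text{if }\alpha=2,\\
n^{2/\alpha-1}&\text{if }2-\nu<\alpha<2,\\
n^{2/\alpha-1}/\log n&\text{if }\alpha=2-\nu,\\
n^{\nu/\{\alpha(\alpha+\nu-1)\}}&\text{if }\alpha<2-\nu.
\end{cases}
\]
In particular, the BIC is consistent if and only if $\E Y_0^2<\infty$.
\end{thm}

In the last two regimes, $v_n^*=o(v_n)$. A superfluous lag predicts badly just after an abrupt end, and this limits what can be gained by fitting it. The next theorem allows knots, and shows that superfluous knots need not benefit from this effect.

\begin{thm}\label{T2}
For any $\Xi$, the condition $\kappa_n/v_n\to\infty$ is sufficient for consistency. It is also necessary if $\M$ contains a model $(p,q,\K)\supsetneq m^*$ for which one of the following holds:
\begin{enumerate}
\item[(a)] $(p,q)\ne(p^*,q^*)$ and $\alpha+\nu>2$;
\item[(b)] $\K\neq\K^*$ and $\K^*=\emptyset$;
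\item[(c)] $\K\ne\K^*$, $(p^*,q^*)=(1,0)$, and $\K^*$ does not contain two consecutive integers.
\end{enumerate}
\end{thm}

For the remaining collections with knots, we do not determine the critical penalty.

In case (c), the probability of a correct selection has an explicit limit. Call a superfluous knot $\xi\in\Xi\setminus\K^*$ \emph{even} or \emph{odd} according to the parity of the number of true knots greater than $\xi$.

\begin{thm}\label{T3}
Assume that $(p^*,q^*)=(1,0)$, $\alpha<2$, and that $\K^*\subsetneq\Xi$ does not contain two consecutive integers. Let $\M=\{(1,0,\K):\K\subseteq\Xi\}$. If $\kappa_n=o(n^{2/\alpha-1})$, then
\[
\lim_{n\to\infty}\PP(\widehat m_n=m^*)=\begin{cases}
1/\alpha&\text{if all superfluous knots are even},\\
1-1/\alpha&\text{if they are all odd},\\
0&\text{otherwise}.
\end{cases}
\]
Moreover, let $G_t^*=(1,Y_{t-1},((Y_{t-1}-\xi)^+)_{\xi\in\K^*})'$ and $J_*=\E[G_0^*G_0^{*\prime}/\lambda_0]$. In the coordinates of $m^*$,
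\[
n^{1-1/\alpha}\big(\widehat\theta(m^*)-\theta^*\big)\overset{\mathcal D}{\longrightarrow}Z\,J_*^{-1}(0,1,\dots,1)',
\]
where $Z$ is a non-degenerate, centred, spectrally positive $\alpha$-stable variable.
\end{thm}

The indices $\alpha$ and $\nu$ are unknown in practice. The following modification does not require them.

\begin{thm}\label{T4}
Multiply the $t$-th term of $\widehat L_n$ by $u_t=(1+\sum_{j=1}^{t-1}j^{-2}Y_{t-j})^{-1}$, both in the estimators and in (\ref{crit}). The resulting procedure is consistent for every $\M$, every $\alpha>1$ and every $r>0$. The estimator in the selected model is $\sqrt n$-consistent.
\end{thm}

\section{Some examples}

If $p^*=1$ and $q^*\le1$, write $a=\bar a_1$ and $b=b_1^*$ (with $b=0$ if $q^*=0$). Then $\ell(\bA x)=(a\eps+b)\ell(x)$, so that
\[
\Lambda(s)=\E(a\eps+b)^s,\qquad\Lambda(2)=(a+b)^2+a^2/r .
\]
Thus (\ref{DK}) is equivalent to $\alpha>2$.

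\subsection{Linear dynamic models}

Let $\M$ be as in Theorem \ref{T1} and let the data be INARCH$(1)$.
\begin{enumerate}
\item If $r=1$, then $\Lambda(s)=a^s\Gamma(1+s)$. The BIC is consistent if and only if $a<1/\sqrt2\approx0.707$. The penalty $n^{1/3}$ is consistent if and only if $\alpha>3/2$, that is, $a<\Gamma(5/2)^{-2/3}\approx0.827$.
\item Choose $a$ so that $\alpha=3/2$. The critical penalty is $n^{1/3}$ if $r>1/2$, $n^{1/3}/\log n$ if $r=1/2$, and $n^{2/9}$ if $r=1/4$. It is therefore not determined by the tail index.
\item As $a\uparrow1$ with $r$ fixed, $\alpha\downarrow1$ and the critical exponent tends to one. No penalty $n^\delta$ with $\delta<1$ is consistent for all $a<1$, whereas $n/\log n$ is.
\end{enumerate}

\subsection{Nonlinear dynamic models}

The simulations of Diop and Kengne (2020) use one true knot at $2$, the candidates $\Xi=\{1,2,3,4\}$, and $(a,b)=(0.55,0.15)$. For $r=1$ this gives $\Lambda(2)=0.7925$, so both of their penalties are consistent.

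Keep $r=1$ and the same knots, but take $\lambda_t=1+0.2Y_{t-1}+0.55(Y_{t-1}-2)^+$. Now $\Lambda(2)=1.125$. The knot $1$ is odd, while $3$ and $4$ are even. By Theorem \ref{T3}, the probability that the BIC selects the true model tends to zero. The limit becomes $1/\alpha$ for $\Xi=\{2,3,4\}$ and $1-1/\alpha$ for $\Xi=\{1,2\}$.

\section{Proofs of the main results}

The letters $c$ and $C$ stand for positive constants that can change from line to line. Set $\sigma_n=\sqrt{nv_n}$, which is $o(n)$, and $\eta_t=Y_t/\lambda_t-1$. Given $\F_{t-1}$, the variable $\eta_t$ is centred, has variance at least $1/r$, and has a bounded fourth moment. The Paley--Zygmund inequality therefore gives
\begin{equation}\label{anti}
\inf_{z\in\R}\PP(|\eta_t-z|\ge c\,|\,\F_{t-1})\ge c .
\end{equation}
Markov's inequality applied to $\exp(-Y_t/y)$ gives
\begin{equation}\label{small}
\PP(Y_t\le y\,|\,\F_{t-1})\le C(y/\lambda_t)^r\qquad(y\ge1).
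\end{equation}

Let $\pi_j(b)$ be the coefficient of $z^j$ in $(1-\sum_kb_kz^k)^{-1}$. It is a polynomial in $b$ of degree at most $j$ with non-negative coefficients. Put $\pi_j=\pi_j(b^*)$ and $A/B=\sum_k\psi_kz^k$, so that $\sum_k\psi_k<1$. Fix $\varrho<1$ so close to one that $\sum_k\psi_k\varrho^{-k}\le1$ and that $\pi_j(b)\le C\varrho^{4j}$ whenever $b\ge0$ and $|b|\le\tau$. Finally, let $\Gamma_t=\sum_{j\ge0}\varrho^jY_{t-j}$.

\subsection{Proof of Proposition \ref{P1}}

\textbf{(1.) Construction and coupling.} We use stochastic ordering, as in Aknouche and Francq (2021). Let $F_\lambda^{-1}$ be the negative binomial quantile function and let $(U_t)$ be i.i.d.\ uniform variables. Since $F_\lambda^{-1}$ increases with $\lambda$,
\[
\E|F_\lambda^{-1}(U_0)-F_{\lambda'}^{-1}(U_0)|=|\lambda-\lambda'| .
\]
The function $f$ is non-decreasing, with Lipschitz constants $\psi_k$. Start the recursion $Y_t=F^{-1}_{\lambda_t}(U_t)$ from zeros at time $-k$, and let $k\to\infty$. The iterates increase and have bounded means. Their limit is a stationary ergodic solution, and $Y_t$ is a non-decreasing function of $(U_s)_{s\le t}$.

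Let $\widetilde Y$ be obtained by replacing $(U_t)_{t\le0}$ with an independent copy, and let $\mathcal G$ be generated by both pasts. For $t\ge1$, the variables $d_t=\E(|Y_t-\widetilde Y_t|\,|\,\mathcal G)$ satisfy $d_t\le\sum_k\psi_kd_{t-k}$. By induction,
\begin{equation}\label{couple}
\E(|Y_t-\widetilde Y_t|\,|\,\mathcal G)\le\varrho^t(\Gamma_0+\widetilde\Gamma_0),\qquad t\in\Z .
\end{equation}
In particular, $\PP(Y_t\ne\widetilde Y_t)\le C\varrho^t$. The same coupling, applied to any two stationary integrable solutions, proves uniqueness.

\medskip\noindent
\textbf{(2.) Homogeneous eigenfunctions.} Fix $s\ge1$ and put $\mu_n=\E\|\bA^{(n)}\|^s$, a submultiplicative sequence. All entries of $\bA^{(k)}$ are a.s.\ positive for $k=\max(p^*,q^*)$, and $|\bA x|\ge c\eps|x|$ for $x\ge0$. Hence $\E|\bA^{(n)}x|^s\asymp\mu_n|x|^s$, uniformly in $n$ and $x\ge0$. It follows that $\mu_{n+k}\asymp\mu_n\mu_k$, and therefore $\mu_n\asymp\Lambda(s)^n$.

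The function $\log\Lambda$ is finite and convex. We have $\Lambda(1)<1$ because $\sum_i\bar a_i+\sum_jb_j^*<1$, and $\Lambda(s)\ge\E(\bar a_1\eps)^s\to\infty$. So $\alpha$ exists and is unique, and $\Lambda<1$ on $[1,\alpha)$.

The $s$-th roots of $k^{-1}\sum_{n<k}\Lambda(s)^{-n}\E|\bA^{(n)}x|^s$ are seminorms bounded by $C|x|$. A locally uniform limit along a subsequence yields a function $g_s$, whose $s$-th root is a seminorm, such that
\[
g_s(x)\asymp|x|^s,\qquad\E g_s(\bA x)=\Lambda(s)g_s(x)\qquad(x\ge0).
\]

The process $X_t=(Y_{t-1},\dots,Y_{t-p^*},\lambda_{t-1},\dots,\lambda_{t-q^*})$ is a Markov chain; let $\mathcal P$ be its transition operator. We have $\lambda_t=\ell(X_t)+O(1)$ and $\lambda_t\asymp1+|X_t|$. Given $X_0=x$, write $Y_0=N(\lambda_0\eps)$. Then $\|X_1-\bA x\|_k\le C_k(1+|x|)^{1/2}$ for every $k$. H\"older's inequality gives
\begin{equation}\label{drift}
\mathcal Pg_s(x)=\Lambda(s)g_s(x)+O\big((1+|x|)^{s-1/2}\big).
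\end{equation}

\medskip\noindent
\textbf{(3.) Tails.} Fix $s$ with $\max(1,\alpha-1/2)<s<\alpha$, and set
\[
V_+=g_\alpha+g_s,\qquad V_-=(g_\alpha-g_s-K)^+ .
\]
By (\ref{drift}), $\mathcal PV_+-V_+\le C$. If $K$ is large, then $\mathcal PV_-\ge V_-$ everywhere, with strict inequality on $\{V_->0\}$. This set has positive probability, because $Y_0$ is unbounded.

For $R\ge1$, let $\chi_R(w)=Rw/(R+w)$. For $w,w_1\ge0$, define
\[
\mathcal B_R(w,w_1)=\chi_R(w)+\chi_R'(w)(w_1-w)-\chi_R(w_1)=\frac{R^2(w_1-w)^2}{(R+w)^2(R+w_1)} .
\]
For $V=V_\pm$, we have $\mathcal PV\le C(1+V)$, so $\chi_R'(V)(\mathcal PV+V)$ is bounded. Stationarity gives
\begin{equation}\label{breg}
\E\,\mathcal B_R(V(X_0),V(X_1))=\E\big[\chi_R'(V(X_0))\,(\mathcal PV-V)(X_0)\big].
\end{equation}

For $V=V_+$, the right side is at most $C$. Since $N(\lambda\eps)/\lambda\to\eps$ and $\eps$ is unbounded, $\PP(V_+(X_1)\ge2V_+(x)\,|\,X_0=x)\ge c$ for large $|x|$. Also, $\mathcal B_R(w,w_1)\ge R/27$ when $R\le w\le2R$ and $w_1\ge2w$. Thus $\PP(R\le V_+(X_0)\le2R)\le C/R$. Summing over dyadic values of $R$ gives $\PP(|X_0|>x)\le Cx^{-\alpha}$.

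For $V=V_-$, the right side of (\ref{breg}) is positive and increases with $R$. Put $H=(1+|X_0|)^\alpha$. The bounds $\mathcal B_R\le(w_1-w)^2/R$ and $\mathcal B_R\le R+\chi_R'(w)w_1$ show that the left side is at most $C\,\E\min(H^2/R,R)$. By the upper bound just proved, the event $\{H\le\delta R\}$ contributes at most $C\delta$ to this expectation. For small $\delta$, we obtain $\PP(H>\delta R)\ge c/R$.

This proves the claim for $\lambda_0$. The claim for $Y_0$ follows from $Y_0\le|X_1|$ and $\PP(Y_0\ge\lambda_0/2\,|\,\F_{-1})\ge c$. \fin

A union bound now also gives $\PP(\Gamma_0>x)\le Cx^{-\alpha}$.

\subsection{Proof of Proposition \ref{P2}}

Let $L_n$ be defined as $\widehat L_n$, with $\lambda_t(\theta)$ in place of $\widehat\lambda_t(\theta)$. Since $|\widehat\lambda_t(\theta)-\lambda_t(\theta)|\le C\varrho^t\Gamma_0$,
\begin{equation}\label{trunc}
\sup_n\sup_\Theta|\widehat L_n-L_n|\le C\Gamma_0\sum_{t\ge1}\varrho^t(1+Y_t)<\infty\quad\text{a.s.}
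\end{equation}
Put $\varphi(z)=z-\log(1+z)$ and $\varpi(z)=\min(z^2,|z|)$. Then $\varphi\ge\varpi/4$ on $(-1,\infty)$ and $\varphi\le\varpi$ on $[0,\infty)$. For all $\theta,\theta^\circ\in\Theta$,
\begin{equation}\label{basic}
L_n(\theta)-L_n(\theta^\circ)=\sum_{t=1}^n\Big(\frac{Y_t}{\lambda_t(\theta^\circ)}-1\Big)\big(\lambda_t(\theta)-\lambda_t(\theta^\circ)\big)-\sum_{t=1}^nY_t\,\varphi\Big(\frac{\lambda_t(\theta)}{\lambda_t(\theta^\circ)}-1\Big).
\end{equation}
Define
\[
G_t=\big(1,(Y_{t-i})_{i\le\bar p},((Y_{t-1}-\xi)^+)_{\xi\in\Xi},(\lambda_{t-j})_{j\le\bar q}\big)',\qquad D_t(\theta)=\sum_{j\ge0}\pi_j(b)G_{t-j},
\]
and $D_t=D_t(\theta^*)$. Subtracting the recursions (\ref{mean}) at $\theta$ and $\theta^*$ gives the exact formula
\begin{equation}\label{exact}
\lambda_t(\theta)-\lambda_t=(\theta-\theta^*)'D_t(\theta).
\end{equation}

Call $W$ an \emph{additive process} if
\[
W_t=w_0+\sum_{j\ge1}\Big(w_jY_{t-j}+\sum_{\xi\in\Xi}w_{j,\xi}\min(Y_{t-j},\xi)\Big),
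\]
with coefficients $O(\varrho^{2j})$. We call $w_1,w_2,\dots$ its slopes. The coordinates of $G_t$ and $D_t$ are additive.

The coefficients are unique. Indeed, suppose $W_t=0$ a.s., and let $j$ be the first lag with a non-zero coefficient. The functions $1$, $y$, $\min(y,\xi)$ are linearly independent on $\N_0$. So a non-constant function of $Y_{t-j}$ would be $\F_{t-j-1}$-measurable, although the conditional law has full support.

\begin{lem}\label{Lid}
\begin{enumerate}
\item If $\theta\in\Theta(m)$ and $(\theta-\theta^*)'G_0=0$ a.s., then $m\supseteq m^*$.
\item Let $e$ be supported on a model $m\supseteq m^*$ with $|m|\le|m^*|+1$. If all slopes of $e'G_t$ vanish, then the coordinates of $e$ attached to $(a_i)_{i\ge2}$ and $(b_j)$ vanish, and $e'G_t=e_\omega-\sum_\xi e_{\beta_\xi}\min(Y_{t-1},\xi)$. In particular, $e'G_t=0$ a.s.\ only if $e=0$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.} For a vector $e$, put $E_a(z)=\sum_ie_{a_i}z^i+z\sum_\xi e_{\beta_\xi}$ and $E_b(z)=\sum_je_{b_j}z^j$. The slopes of $e'G_t$ have generating function $E_a+E_bA/B$. By (\textbf{A1}), they vanish if and only if $E_b=PB$ and $E_a=-PA$ for a polynomial $P$ with $P(0)=0$.

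In part 1, the analogues of $A$ and $B$ at $\theta$ are then $(1-P)A$ and $(1-P)B$. Their degrees are at least $p^*$ and $q^*$. The coefficients at lag one give $a_1=a_1^*$ and $\beta_\xi=\beta_\xi^*$. Hence $m\supseteq m^*$.

In part 2, $P\ne0$ would imply both $\deg E_a>p^*$ and $\deg E_b>q^*$, which requires two additional coordinates. So $P=0$, and the claims follow. \fin

\begin{lem}\label{Lup}
Let $W$ be additive and $1<s<\min(\alpha,2)$. Then $\|\sum_{t=1}^n\eta_tW_{t-j}\|_s\le C\sigma_n$ for all $n\ge2$ and $j\ge0$.
\end{lem}

\noindent\textbf{Proof.} If $\alpha>2$, use the orthogonality of martingale differences. Otherwise put $x=n^{1/\alpha}$, and note that $|W_t|\le C(1+\Gamma_{t-1})$. The terms with $|W_{t-j}|\le x$ form a martingale with variance at most $Cn\E\min(W_0^2,x^2)\le C\sigma_n^2$. By Burkholder's inequality, the sum of the other terms has $s$-th absolute moment at most $Cn\E[|W_0|^s\ind_{|W_0|>x}]\le Cx^s$. \fin

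We now prove the proposition. Let $\mathcal V=\{e:e'G_0=0\text{ a.s.}\}$. For $\theta\in\Theta$, let $\delta$ be the orthogonal projection of $\theta-\theta^*$ on $\mathcal V^\perp$. Take $\theta^\circ=\theta^*$ in (\ref{basic}). By (\ref{exact}), the first sum is at most $C|\delta|M_n$, where
\[
M_n=\sum_{j\ge0}\varrho^j\Big|\sum_{t=1}^n\eta_tG_{t-j}\Big| .
\]
Lemma \ref{Lup} gives $\E M_n\le C\sigma_n$. Since $\delta$ is bounded, the second sum is at least
\[
c|\delta|^2\sum_{t=1}^nY_t\min\big\{(e'D_t(\theta)/\lambda_t)^2,1\big\},\qquad e=\delta/|\delta| .
\]
The summand is continuous in $(e,\theta)$, which ranges over a compact set, and is bounded by $Y_t$. Its mean is positive, because $e'D_t(\theta)=0$ a.s.\ would imply $e\in\mathcal V$. By the uniform ergodic theorem, a.s.\ for large $n$,
\begin{equation}\label{global}
L_n(\theta)-L_n(\theta^*)\le C|\delta|M_n-cn|\delta|^2\qquad\text{for all }\theta\in\Theta .
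\end{equation}
The right side is at most $CM_n^2/n=O_P(v_n)$. By Lemma \ref{Lid}, $|\delta|\ge c|\theta-\theta^*|$ on $\Theta(m^*)$. By the same lemma and compactness, $|\delta|\ge c$ on $\Theta(m)$ when $m\not\supseteq m^*$. Together with (\ref{trunc}), this proves both parts. \fin

\subsection{Proof of Theorem \ref{T1}}

We need three lemmas, in which knots are allowed. The first shows that the score can exceed any multiple of $\sigma_n$.

\begin{lem}\label{Llow}
Assume $\alpha\le2$. Let $W$ be additive with a non-zero slope, and put $T_n=\sum_{t=1}^n\eta_tW_t$.
\begin{enumerate}
\item For every $K$, $\liminf_n\PP(T_n>K\sigma_n)>0$.
\item Let $\zeta_{n,t}=h_n(Y_t,\dots,Y_{t-l})$, where $l$ is fixed, $h_n\ge0$ and $\sup_nh_n$ is finite pointwise. Suppose that $n\E\zeta_{n,0}\le z_n\to\infty$. Then there is $C_0$ such that, for every $K$,
\[
\liminf_n\PP\Big(T_n>K\sigma_n,\ \sum_{t=1}^n\zeta_{n,t}\le C_0z_n\Big)>0 .
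\]
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.} Let $w_j$ be the first non-zero slope. Then $W_t-w_jY_{t-j}$ is the sum of a bounded variable and an $\F_{t-j-1}$-measurable one. By (\ref{anti}) and Proposition \ref{P1}, $\PP(|W_0|>y)\asymp y^{-\alpha}$.

Put $x=n^{1/\alpha}$ and $h(w)=\min(w^2,x^2)$. Then $n\E h(W_0)\asymp\sigma_n^2$ and $\E h(W_0)^2\le Cx^{4-\alpha}$. The function $h$ is $2x$-Lipschitz, and $\widetilde W_t$ is independent of $W_1$. So (\ref{couple}) and $|W_1|\le C(1+\Gamma_0)$ give
\[
|\mathrm{Cov}(h(W_1),h(W_t))|\le Cx\varrho^t\,\E[h(W_1)(\Gamma_0+\widetilde\Gamma_0)]\le C\varrho^tx^{4-\alpha}.
\]
Hence $\E(\sum_{t\le n}h(W_t))^2\le C\sigma_n^4$. By (\ref{anti}), the smaller sum $\sum_{t\le n}h(W_t)\ind_{|\eta_t|\ge c}$ has mean at least $c\sigma_n^2$. The Paley--Zygmund inequality yields
\[
\PP\Big(\sum_{t\le n}\eta_t^2W_t^2\ge c\sigma_n^2\Big)\ge c .
\]

Fix $1<s_1<s_2<\alpha$. Burkholder's inequality gives $\|T_n\|_{s_1}\ge c\sigma_n$, and Lemma \ref{Lup} gives $\|T_n\|_{s_2}\le C\sigma_n$. By interpolation, $\E T_n^+=\frac12\E|T_n|\ge c\sigma_n$. H\"older's inequality then provides $c_0>0$ such that $\PP(T_n\ge c_0\sigma_n)\ge c_0$ for large $n$.

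Now fix $k$ and cut the sample into $k$ blocks of length $n_1=\lfloor n/k\rfloor$. The remaining terms are $O_P(1)$. Recompute each block after replacing all the $U_t$ that precede it with fresh independent copies. The new block sums are independent and distributed as $T_{n_1}$.

This operation changes $T_n$ by $O_P(1)$. Indeed, by (\ref{couple}), both $\E|\eta_t-\widetilde\eta_t|$ and $\E|W_t-\widetilde W_t|$ are $O(\varrho^t)$. By Cauchy--Schwarz, $\E|\eta_tW_t-\widetilde\eta_t\widetilde W_t|^{1/2}\le C\varrho^{t/2}$, so these differences are a.s.\ summable. The sum of the $\zeta_{n,t}$ also changes by $O_P(1)$, since $Y_t=\widetilde Y_t$ for all large $t$.

With probability at least $c_0^k$, all new block sums are at least $c_0\sigma_{n_1}$. As $k\sigma_{n_1}/\sigma_n\to k^{1-1/\alpha}$, part 1 follows by choosing $k$ large. Given this event, independence of the blocks shows that the new sum of the $\zeta_{n,t}$ has mean at most $z_n/c_0$. Markov's inequality proves part 2, with $C_0=3/c_0$. \fin

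\begin{lem}\label{Lloc}
Assume $\alpha\le2$. Let $m^+\supset m^*$ have one additional coordinate. If this coordinate is not a knot, assume that $\alpha+\nu>2$. Restrict all vectors to $m^+$. Then $J=\E[D_0D_0'/\lambda_0]$ is finite and positive definite.

Let $e$ be the vector whose additional coordinate is $1$ and for which $Je$ vanishes on $m^*$. With $W_t=e'D_t$ and $T_n=\sum_{t\le n}\eta_tW_t$,
\[
\frac{2}{v_n}\big\{\widehat L_n(\widehat\theta(m^+))-\widehat L_n(\widehat\theta(m^*))\big\}=\frac{(T_n^+/\sigma_n)^2}{e'Je}+o_P(1).
\]
\end{lem}

\noindent\textbf{Proof.} We may take $(\bar p,\bar q,\Xi)=m^+$.

\medskip\noindent
\textbf{(i) An envelope.} Let $b^\epsilon=b^*+\epsilon(1,\dots,1)$ and $\overline D_t=\sum_j\pi_j(b^\epsilon)|G_{t-j}|$. We claim that, for small $\epsilon>0$,
\begin{equation}\label{env}
\E[\overline D_0^{\,2}/\lambda_0]<\infty .
\end{equation}

Suppose first that $q^*\ge1$. Then $\lambda_t\ge b_1^*\lambda_{t-1}$, so $|G_t|\le C\lambda_t$. Induction on $j$ gives $\pi_j\lambda_{t-j}\le\lambda_t$, whence $\E[\pi_j^2\lambda_{-j}^2/\lambda_0]\le\pi_j\E\lambda_0$. Since $\pi_j\ge(b_1^*)^k\pi_{j-k}$, another induction gives $\pi_j(b^\epsilon)\le(1+C\epsilon)^j\pi_j$. Minkowski's inequality proves (\ref{env}).

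If $q^*=0$ and the additional coordinate is a knot, then $\overline D_t=|G_t|\le C\lambda_t$, and (\ref{env}) is clear.

In the remaining case, $q^*=0$ and we can choose $\gamma$ with $2-\alpha<\gamma<\min(1,\nu)$. Put $\overline Y_t=1+\max(Y_{t-1},\dots,Y_{t-p^*})$, so that $\overline Y_t\asymp\lambda_t$. Let $\overline Y_0\le y<1+Y_{-i}$, and consider the last negative time at which $1+Y$ exceeds $y$. The $p^*$ times $t$ that follow it belong to $(-i,0)$ and satisfy $1+Y_t\le y<\overline Y_t$. Integrating with respect to $dy/y$, we get
\[
\Big(\frac{1+Y_{-i}}{\overline Y_0}\Big)^{\gamma}\le\prod_{-i<t<0}\max\Big(1,\frac{\overline Y_t}{1+Y_t}\Big)^{\gamma/p^*}.
\]
As $\gamma/p^*<r$, each factor has a bounded conditional mean, by (\ref{small}). Therefore
\[
\E[Y_{-i}^2/\lambda_0]\le C^i\,\E(1+Y_0)^{2-\gamma}<\infty .
\]
Here $\pi_j(b^\epsilon)\le\epsilon^j$ and $|G_t|\le C(1+\sum_{i=1}^{p^*+1}Y_{t-i})$, so (\ref{env}) follows again.

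Thus $J$ is finite. It is positive definite by Lemma \ref{Lid}.

\medskip\noindent
\textbf{(ii) Local expansion.} Let $\theta=\theta^*+\delta\in\Theta$, with $\delta=h\sigma_n/n$ and $h$ bounded. All bounds below are uniform in $h$. Expanding the polynomial $\pi_j$ around $b^*$ gives $|\pi_j(b)-\pi_j|\le\epsilon^{-1}|\delta|\pi_j(b^\epsilon)$. Hence $|D_t(\theta)-D_t|\le C|\delta|\overline D_t$. The first sum in (\ref{basic}), with $\theta^\circ=\theta^*$, equals
\[
\delta'S_n+O(|\delta|^2M_n)=\delta'S_n+o_P(v_n),\qquad S_n=\sum_{t\le n}\eta_tD_t .
\]

Put $z_t=\lambda_t(\theta)/\lambda_t-1$ and $l=\lceil\log^2n\rceil$. We have $\theta\ge(1-C|\delta|)\theta^*$ coordinatewise, so $\pi_j(b)\ge(1-C|\delta|)^j\pi_j$. Keeping only the terms $j\le l$ in the solution of (\ref{mean}), we find
\[
\lambda_t(\theta)\ge(1-C|\delta|)^{l+1}\big(\lambda_t-C\varrho^l(1+\Gamma_{t-l})\big).
\]
Since $l|\delta|\to0$ and $n\varrho^l\to0$, we have $\min_{t\le n}z_t\ge-1/2$ with probability tending to one. On this event, $\varphi(z_t)\le z_t^2$.

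Split $v_n^{-1}\sum_tY_t\varphi(z_t)$ according to whether $\overline D_t>K$. The terms with $\overline D_t>K$ contribute at most
\[
\frac Cn\sum_{t\le n}Y_t\lambda_t^{-2}\,\overline D_t^{\,2}\,\ind_{\overline D_t>K}.
\]
By (\ref{env}), the limit of this average tends to zero as $K\to\infty$. On the other terms, $\varphi(z_t)/z_t^2\to1/2$ and $D_t(\theta)-D_t\to0$ uniformly. The ergodic theorem gives
\[
v_n^{-1}\{L_n(\theta)-L_n(\theta^*)\}=h'S_n/\sigma_n-\tfrac12h'Jh+o_P(1).
\]

\medskip\noindent
\textbf{(iii) Maximization.} By (\ref{global}) and Lemma \ref{Lid}, both estimators correspond to $h=O_P(1)$. By (\textbf{A0}), the coordinates of $h$ in $m^*$ are asymptotically unconstrained. The additional coordinate is zero for $m^*$ and non-negative for $m^+$. The two maxima of the quadratic function differ by $\{(e'S_n/\sigma_n)^+\}^2/(2e'Je)$. We conclude by (\ref{trunc}). \fin

When $q^*=0$, let $G_t^*$ be the restriction of $G_t$ to $m^*$ and let $J_*=\E[G_0^*G_0^{*\prime}/\lambda_0]$. Write $\theta^\circ=\widehat\theta(m^*)$ and $\lambda_t^\circ=\lambda_t(\theta^\circ)$. For an additive process $V$, set
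\[
\nabla_n(V)=\sum_{t=1}^n\Big(\frac{Y_t}{\lambda_t^\circ}-1\Big)V_t,\qquad V_t^\perp=V_t-\E[V_0G_0^{*\prime}/\lambda_0]\,J_*^{-1}G_t^* .
\]
The expectations are finite because $|G_t^*|\le C\lambda_t$.

\begin{lem}\label{Lgrad}
If $q^*=0$, then
\[
n(\theta^\circ-\theta^*)=J_*^{-1}\sum_{t\le n}\eta_tG_t^*+o_P(\sigma_n),\qquad\nabla_n(V)=\sum_{t\le n}\eta_tV_t^\perp+o_P(\sigma_n).
\]
Moreover, $M_n^\circ:=\sum_{k\ge1}\varrho^k|\nabla_n(Y_{\cdot-k})|=O_P(\sigma_n)$.
\end{lem}

\noindent\textbf{Proof.} Put $\delta=\theta^\circ-\theta^*=O_P(\sigma_n/n)$. Uniformly in $t$, $\lambda_t^\circ/\lambda_t=1+O(|\delta|)$. Hence
\[
\nabla_n(V)-\sum_{t\le n}\eta_tV_t=-\sum_{t\le n}\frac{Y_tV_tG_t^{*\prime}\delta}{\lambda_t\lambda_t^\circ}=-n\E[V_0G_0^{*\prime}/\lambda_0]\,\delta+o_P(\sigma_n).
\]
With probability tending to one, $\theta^\circ$ is interior to $\Theta(m^*)$. Since $\widehat L_n$ and $L_n$ differ there in only $p^*$ terms, $\nabla_n(G^*)=O_P(1)$. This gives both expansions. The middle expression is at most $C|\delta|\sum_tY_t|V_t|/\lambda_t$ in absolute value. With Lemma \ref{Lup}, this bounds $M_n^\circ$. \fin

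We now prove the theorem. By Proposition \ref{P2}, the models $m\not\supseteq m^*$ are discarded with probability tending to one. For $m\supseteq m^*$, put $\Delta_n(m)=\widehat L_n(\widehat\theta(m))-\widehat L_n(\widehat\theta(m^*))$, which increases with $m$. Sufficiency follows from
\begin{equation}\label{suff}
\Delta_n(m)=O_P(v_n^*)\qquad\text{for all }m\supseteq m^* .
\end{equation}
If $\kappa_n/v_n^*\not\to\infty$, then $\alpha\le2$ and this ratio is bounded along a subsequence. Every $m\supsetneq m^*$ contains a model $m^+\supset m^*$ with one additional coordinate. So necessity follows if, for each such $m^+$,
\begin{equation}\label{nec}
\liminf_n\PP(\Delta_n(m^+)>Kv_n^*)>0\qquad\text{for every }K .
\end{equation}

\medskip\noindent
\textbf{(1.) The case $\alpha+\nu>2$.} Here $v_n^*=v_n$, and (\ref{suff}) follows from Proposition \ref{P2}. Let $\alpha\le2$ and take $e$ from Lemma \ref{Lloc}. Its additional coordinate is attached to $a_{p^*+1}$ or $b_{q^*+1}$. By Lemma \ref{Lid}, $e'G_t$ has a non-zero slope, and hence so has $e'D_t$. Lemmas \ref{Llow} and \ref{Lloc} give (\ref{nec}).

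\medskip\noindent
\textbf{(2.) The case $\alpha+\nu\le2$.} Now $q^*=0$, $\alpha<2$ and $\nu<1$. Write $p=p^*$ and
\[
\Psi(x)=x^2\int_1^{1/x}y^{1-\alpha-\nu}dy,\qquad x_n=v_n^*/\sigma_n .
\]
As $x\downarrow0$, $\Psi(x)$ is of order $x^{\alpha+\nu}$ if $\alpha+\nu<2$, and equals $x^2\log(1/x)$ otherwise. Substitution shows that $x_n\to0$ and that, for a constant $c_*>0$ and every $K>0$,
\begin{equation}\label{scale}
n\Psi(Kx_n)/v_n^*\to c_*K^{\alpha+\nu},\qquad nx_n^2=o(v_n^*).
\end{equation}
We apply (\ref{basic}) at $\theta^\circ=\widehat\theta(m^*)$, and denote its second sum by $Q_n(\theta)$. The inequalities involving $\theta^\circ$ below hold with probability tending to one.

\medskip\noindent
\textbf{(i) Proof of (\ref{suff}).} For $\theta\in\Theta$, write
\[
\lambda_t(\theta)-\lambda_t^\circ=d_0+\sum_{k\ge1}d_kY_{t-k}.
\]
Put $k_0=\bar p+\bar q$, which exceeds $p$, and set $\bar d=\max_{0\le k\le k_0}|d_k|$ and $x(\theta)=\max_{p<k\le k_0}d_k$. For $k>p$ we have $d_k\ge0$, and for $k>k_0$ we have $d_k=\sum_jb_jd_{k-j}$. Thus $0\le d_k\le C\varrho^kx(\theta)$ for all $k>p$. Since $\nabla_n(G^*)=O_P(1)$, we get, uniformly on $\Theta$,
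\begin{equation}\label{up2}
L_n(\theta)-L_n(\theta^\circ)\le Cx(\theta)M_n^\circ-Q_n(\theta)+O_P(1).
\end{equation}

The sequences $d/\bar d$ lie in a compact set of non-zero sequences dominated by $C\varrho^k$. The uniform ergodic argument used for (\ref{global}) therefore gives $Q_n(\theta)\ge cn\bar d^{\,2}$.

Let $k$ attain the maximum in $x(\theta)$. All $d_j$ with $j>p$ are non-negative, so
\[
x(\theta)Y_{t-k}/\lambda_t^\circ\le|\lambda_t(\theta)/\lambda_t^\circ-1|+C\bar d .
\]
As $\varpi(u+v)\le4\varpi(u)+4\varpi(v)$, it follows that
\[
\sum_{t\le n}Y_t\,\varpi\big(x(\theta)Y_{t-k}/\lambda_t^\circ\big)\le CQ_n(\theta)+Cn\bar d^{\,2}\le CQ_n(\theta).
\]
On the event $E_t=\{Y_t\ge1,\ Y_{t-1}=\dots=Y_{t-p}=0\}$, we have $\lambda_t^\circ\le\overline\omega$. Also, $\varpi(u)/u$ is non-decreasing on $(0,\infty)$. Hence, whenever $x(\theta)\ge x>0$,
\begin{equation}\label{curv}
Q_n(\theta)\ge c\,\frac{x(\theta)}{x}\min_{p<k\le k_0}H_k(x),\qquad H_k(x)=\sum_{t\le n}\ind_{E_t}\min(x^2Y_{t-k}^2,1).
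\end{equation}

For $y\ge1$ and a large constant $C_1$, Proposition \ref{P1} gives
\[
\PP(Y_{t-k}>y,\ |X_{t-k+1}|\le C_1y)\ge cy^{-\alpha}.
\]
Given this event, require $Y_{t-k+1}=\dots=Y_{t-1}=0$ and $Y_t\ge1$. A zero at time $s$ has conditional probability $(1+\lambda_s/r)^{-r}$. Each of the first $p$ zeros thus has probability at least $cy^{-r}$, and each later requirement has probability at least $c$. Consequently,
\[
\PP(E_t,\ Y_{t-k}>y)\ge cy^{-\alpha-\nu},\qquad\E H_k(x)\ge cn\Psi(x).
\]

The terms of $H_k(x)$ lie in $[0,1]$. Their covariance at lag $j$ is bounded by their mean and, through the coupling, by $C\varrho^j$. So $\mathrm{Var}\,H_k(x)\le C(1+\log n\cdot\E H_k(x))$. Since $v_n^*/\log n\to\infty$, Chebyshev's inequality and (\ref{scale}) show that, for fixed $K$,
\[
\PP\big(H_k(Kx_n)\ge cK^{\alpha+\nu}v_n^*\big)\to1,
\]
with $c$ independent of $K$. By (\ref{curv}),
\[
Q_n(\theta)\ge cK^{\alpha+\nu-1}\sigma_nx(\theta)\qquad\text{whenever }x(\theta)\ge Kx_n .
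\]
For large $K$, this exceeds $Cx(\theta)M_n^\circ$ with probability arbitrarily close to one. For the other $\theta$, the right side of (\ref{up2}) is at most $CKx_nM_n^\circ+O_P(1)=O_P(v_n^*)$. With (\ref{trunc}), this proves (\ref{suff}).

\medskip\noindent
\textbf{(ii) Proof of (\ref{nec}).} Define $\theta_n\in\Theta(m^+)$ as follows.
\begin{itemize}
\item If $m^+=(p+1,0,\emptyset)$, append $a_{p+1}=x_na_p^\circ$ to $\theta^\circ$.
\item If $m^+=(p,1,\emptyset)$, take $b_1=x_n$, $\omega=(1-x_n)\omega^\circ$ and $a_i=a_i^\circ-x_na_{i-1}^\circ$ for $i\le p$, with $a_0^\circ=0$.
\end{itemize}
In both cases, for large $n$,
\[
\lambda_t(\theta_n)-\lambda_t^\circ=a_p^\circ x_n(Y_{t-p-1}+x_nR_t),\qquad0\le R_t\le\Gamma_{t-p-2},
\]
where $R_t=0$ in the first case and $R_t=\sum_{j\ge0}x_n^jY_{t-p-2-j}$ in the second.

Let $W=(Y_{\cdot-p-1})^\perp$, which has slope one at lag $p+1$, and let $T_n=\sum_{t\le n}\eta_tW_t$. By Lemma \ref{Lgrad}, the first sum in (\ref{basic}) is $a_p^*x_nT_n+o_P(v_n^*)$. Furthermore,
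\[
Q_n(\theta_n)\le C\sum_{t\le n}\zeta_{n,t}+O_P(nx_n^2),\qquad\zeta_{n,t}=Y_t\,\varpi(x_nY_{t-p-1}/\lambda_t).
\]

To bound $\E\zeta_{n,t}$, condition on $\F_{t-p-1}$, with $Y_{t-p-1}=y\ge1$. Each of $\lambda_{t-p},\dots,\lambda_{t-1}$ is at least $cy$. The event $\lambda_t\le u$ forces $Y_{t-p},\dots,Y_{t-1}\le Cu$. Using (\ref{small}) $p$ times, we see that its conditional probability is at most $C(u/y)^\nu$. It is zero for $u<\underline\omega$.

Now $\lambda\varpi(xy/\lambda)\le2x^2y^2/(\lambda+xy)$ and $\nu<1$. Therefore
\[
\E(\zeta_{n,t}|\F_{t-p-1})\le Cx_n^2y^{2-\nu}\int_{\underline\omega}^\infty\frac{u^\nu\,du}{(u+x_ny)^2}\le Cx_n^2y^{2-\nu}(1+x_ny)^{\nu-1}.
\]
Integrate in $y$ with Proposition \ref{P1}. The range $y\le1/x_n$ contributes $O(\Psi(x_n))$, and the range $y>1/x_n$ contributes $O(x_n^{\alpha+\nu})$. Thus $n\E\zeta_{n,0}\le Cv_n^*$.

By part 2 of Lemma \ref{Llow}, for each $K$ and with probability bounded away from zero,
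\[
L_n(\theta_n)-L_n(\theta^\circ)\ge(a_p^*K-C)v_n^*,
\]
where $C$ does not depend on $K$. With (\ref{trunc}), this proves (\ref{nec}).

\medskip
Finally, $\log n/v_n^*\to\infty$ if and only if $\alpha>2$, which gives the statement on the BIC. \fin

\subsection{Proof of Theorem \ref{T2}}

Case (c) rests on the following lemma.

\begin{lem}\label{Lsign}
Assume that $(p^*,q^*)=(1,0)$ and that $\K^*$ does not contain two consecutive integers. Let $\xi\in\Xi\setminus\K^*$ and $V_t=(Y_{t-1}-\xi)^+$. The slope $s_\xi$ of $V_t^\perp$ at lag one is positive if $\xi$ is even, and negative if $\xi$ is odd.
\end{lem}

\noindent\textbf{Proof.} Write $\K^*\cup\{\xi\}=\{y_1<\dots<y_l\}$, with $\xi=y_i$, and put $y_0=0$. Describe a continuous linear spline on $[0,\infty)$ with these knots by its values at $y_0,\dots,y_l$ and its final slope. These coordinates are indexed by $0,\dots,l+1$.

Let $\Omega$ be the Gram matrix of the corresponding basis for the inner product $\langle g,h\rangle=\E[g(Y_0)h(Y_0)/\lambda_1]$. It is positive definite and tridiagonal, with non-negative entries. We have $\Omega_{k,k+1}>0$ for $i+1\le k\le l$. This is clear for $k=l$. For $k<l$, it holds because an integer lies strictly between the true knots $y_k$ and $y_{k+1}$.

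The matrix $((-1)^{j+k}\Omega_{jk})$ is positive definite, with non-positive off-diagonal entries. By the Neumann series, its inverse is non-negative, and the $(l+1,i+1)$ entry of this inverse is positive. Thus $(-1)^{j+k}(\Omega^{-1})_{jk}\ge0$, with strict inequality at that entry.

The change of slope at $\xi$ is a linear form. Its coefficient vector $\gamma$ has signs $(+,-,+)$ at the positions $i-1,i,i+1$ and vanishes elsewhere. The spline that defines $V^\perp$ is orthogonal to the kernel of this form, and the form takes the value one on it. Its coordinate vector is therefore a positive multiple of $\Omega^{-1}\gamma$.

The three terms of $(\Omega^{-1}\gamma)_{l+1}$ are zero or have the sign $(-1)^{l-i}$, and the term with index $i+1$ is not zero. Since $l-i$ is the number of true knots greater than $\xi$, the lemma follows. \fin

Sufficiency in the theorem follows from Proposition \ref{P2}. For necessity, we may assume $\alpha\le2$. As in the proof of Theorem \ref{T1}, it is enough to show that the process $W$ of Lemma \ref{Lloc} has a non-zero slope. In case (a), we choose $m^+$ with an additional lag or feedback term and use Lemma \ref{Lid}. In case (c), we choose $m^+$ with an additional knot and use Lemma \ref{Lsign}.

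In case (b), let $\xi$ be the additional knot, and suppose that all slopes vanish. By Lemma \ref{Lid},
\[
W_t=w_0-I_t,\qquad I_t=\sum_{j\ge0}\pi_j\min(Y_{t-1-j},\xi).
\]
Both $1$ and $\lambda_t$ are linear combinations of the coordinates of $D_t$ in $m^*$. The definition of $e$ thus gives $\E[W_0/\lambda_0]=\E W_0=0$. Hence $\mathrm{Cov}(I_0,1/\lambda_0)=0$.

Now condition on $(U_s)_{s\le-2}$. Then $I_0$ is a non-constant, non-decreasing function of $Y_{-1}$, and $1/\lambda_0$ is a strictly decreasing one. Their conditional covariance is negative. Their conditional means are bounded and monotone in $(U_s)_{s\le-2}$, in opposite directions. By the inequality of Harris (1960), such functions of independent variables have non-positive covariance. So $\mathrm{Cov}(I_0,1/\lambda_0)<0$, a contradiction. \fin

\subsection{Proof of Theorem \ref{T3}}

Write $a=\bar a_1$ and $\mu=\E Y_0$. Here $\lambda_t=f(Y_{t-1})$, and $f(y)-ay$ is bounded.

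\medskip\noindent
\textbf{(1.) The exact tail.} We use the implicit renewal theorem of Goldie (1991, Theorem 2.3 and Corollary 2.4), in the following form. Let $M>0$ satisfy $\E M^\alpha=1$ and $\E M^\alpha\log^+M<\infty$, with $\log M$ non-arithmetic. Let $Y\ge0$ be independent of $M$. If some $Y^\dagger$ with the law of $Y$ satisfies $\E|(Y^\dagger)^\alpha-(MY)^\alpha|<\infty$, then $x^\alpha\PP(Y>x)$ has a finite limit.

Take $M=a\eps$, $Y=Y_0$ and $Y^\dagger=N(f(Y_0)\eps)$. As in (\ref{drift}), the expectation is at most $C\E(1+Y_0)^{\alpha-1/2}<\infty$. Hence $x^\alpha\PP(Y_0>x)\to C_*$, and $C_*>0$ by Proposition \ref{P1}.

\medskip\noindent
\textbf{(2.) A stable limit.} We use a telescoping argument in the spirit of Bartkiewicz {\it et al.} (2011). For $u>0$, put
\[
\Phi_k=\E e^{iu\sum_{t=1}^k(Y_t-\mu)},\qquad\Sigma_k=\sum_{t=1}^k(Y_t-\widetilde Y_t),\qquad\phi(u)=\E\big[(e^{iu(Y_0-\mu)}-1)e^{iu\Sigma_\infty}\big].
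\]
In this first-order model, the coupling gives $\E(|Y_t-\widetilde Y_t|\,|\,Y_0)\le a^t(Y_0+\mu)$. By stationarity,
\[
\Phi_{k+1}-\Phi_k=\E\Big[(e^{iu(Y_0-\mu)}-1)\,e^{iu\Sigma_k}\,e^{iu\sum_{t=1}^k(\widetilde Y_t-\mu)}\Big].
\]
Let $l=\lceil\log^2n\rceil$ and $k>2l$. We make three changes on the right side.
\begin{itemize}
\item Replace $\Sigma_k$ with $\Sigma_l$. The error is $O(a^l)$.
\item Drop the first $2l$ terms of the last exponent. The error is $O(lu^2)$, since $\widetilde Y$ is independent of $Y_0$.
\item Recompute the remaining terms after replacing all uniform variables up to time $l$ with fresh copies. The error is $O(a^l)$.
\end{itemize}
The last factor is now independent of the other two and has mean $\Phi_{k-2l}$. Since $|\phi(u)|\le Cu$ and $|\Phi_k-\Phi_{k-2l}|\le Clu$,
\begin{equation}\label{rec}
\Phi_{k+1}=(1+\phi(u))\Phi_k+O(lu^2+a^l).
\end{equation}

Next, $\phi(u)=\E h_u(Y_0)$, where
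\[
h_u(y)=(e^{iu(y-\mu)}-1)\,\E(e^{iu\Sigma_\infty}|Y_0=y)-iu(y-\mu).
\]
This function satisfies $|h_u(y)|\le C\varpi(u(1+y))$. Let $(\eps_t)$ be independent copies of $\eps$, and put $R=\sum_{t\ge1}a^t\eps_1\cdots\eps_t$, which has finite mean. Given $Y_0=y\to\infty$, the sequence $(Y_t/y)_{t\ge1}$ converges to $(a^t\eps_1\cdots\eps_t)_{t\ge1}$ in finite-dimensional law. By the coupling bound, $\Sigma_\infty/y\to R$ in law. So, when $u\downarrow0$ and $uy\to x>0$,
\[
h_u(y)\to\E\big[e^{ix(1+R)}-e^{ixR}-ix\big].
\]
By step (1.), $u^{-\alpha}\PP(uY_0\in dx)\to C_*\alpha x^{-\alpha-1}dx$ vaguely on $(0,\infty)$. As $1<\alpha<2$, the bound on $h_u$ controls the contributions near $0$ and $\infty$. Fubini's theorem and a change of scale give
\[
u^{-\alpha}\phi(u)\to\phi_*:=C_*\,\E[(1+R)^\alpha-R^\alpha]\int_0^\infty(e^{ix}-1-ix)\,\alpha x^{-\alpha-1}dx .
\]
The expectation is positive and at most $\alpha\E(1+R)^{\alpha-1}<\infty$.

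Take $u=zn^{-1/\alpha}$ with $z>0$. Then $nlu^2\to0$ and $\Phi_{2l+1}\to1$, so (\ref{rec}) gives $\Phi_n\to\exp(\phi_*z^\alpha)$. Thus $n^{-1/\alpha}\sum_{t\le n}(Y_t-\mu)$ converges to a non-degenerate, centred, spectrally positive $\alpha$-stable law.

For bounded $g$, the sum $\sum_{t\le n}\eta_tg(Y_{t-1})$ is $O_P(\sqrt n)$. By the coupling, so is $\sum_{t\le n}(g(Y_t)-\E g(Y_0))$. Therefore
\[
\sum_{t\le n}\eta_tY_{t-1}=\frac1a\sum_{t\le n}(Y_t-\lambda_t)+O_P(\sqrt n)=\frac{1-a}{a}\sum_{t\le n}(Y_t-\mu)+O_P(\sqrt n).
\]
So $Z_n=\sigma_n^{-1}\sum_{t\le n}\eta_tY_{t-1}$ converges in law to a variable $Z$ of the stated type. The law of $Z$ is continuous, and $\PP(Z<0)=1/\alpha$ (Zolotarev, 1986).

\medskip\noindent
\textbf{(3.) Conclusion.} The vector $G_t^*-Y_{t-1}(0,1,\dots,1)'$ is bounded. Lemma \ref{Lgrad} gives the limit law of the estimator. It also gives, for each superfluous knot,
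\[
\sigma_n^{-1}\frac{\partial\widehat L_n}{\partial\beta_\xi}(\widehat\theta(m^*))=s_\xi Z_n+o_P(1).
\]
Fix $\epsilon>0$. The following two statements hold outside an event whose probability tends to zero.
\begin{itemize}
\item If $s_\xi Z_n<-\epsilon$ for all superfluous $\xi$, then all these derivatives are negative. The function $\widehat L_n$ is concave on $\Theta((1,0,\Xi))$, so $\widehat\theta(m^*)$ maximizes it on this set. Larger models gain nothing, and Proposition \ref{P2} gives $\widehat m_n=m^*$.
\item If $s_\xi Z_n>\epsilon$ for some superfluous $\xi$, then Lemma \ref{Lloc} shows that adding $\xi$ increases the quasi-likelihood by at least $c\epsilon^2v_n$. Since $\kappa_n=o(v_n)$, we have $\widehat m_n\ne m^*$.
\end{itemize}
Letting $\epsilon\downarrow0$, we obtain
\[
\PP(\widehat m_n=m^*)\to\PP\big(s_\xi Z<0\text{ for all }\xi\in\Xi\setminus\K^*\big).
\]
Lemma \ref{Lsign} gives the three announced values. \fin

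\subsection{Proof of Theorem \ref{T4}}

We follow the proof of Proposition \ref{P2}. The weights are predictable and at most one, so (\ref{trunc}) remains valid. They are bounded below by the positive stationary variables $(1+\sum_{j\ge1}j^{-2}Y_{t-j})^{-1}$. Hence (\ref{global}) holds for the weighted contrast, with $M_n$ replaced by
\[
M_n^u=\sum_{j\ge0}\varrho^j\Big|\sum_{t=1}^nu_t\eta_tG_{t-j}\Big| .
\]
Let $\widehat G_t$ be $G_t$ computed with zeros in place of $Y_0,Y_{-1},\dots$. Since $u_tY_{t-k}\le k^2$ for $1\le k<t$, we have $u_t|\widehat G_{t-j}|\le C(1+j)^2$. Also, $\E|G_t-\widehat G_t|\le C\varrho^{\max(t,0)}$. Therefore
\[
\E\Big|\sum_{t=1}^nu_t\eta_tG_{t-j}\Big|\le C(1+j)^2\sqrt n+C(1+j),
\]
and $M_n^u=O_P(\sqrt n)$. So Proposition \ref{P2} holds for the weighted contrast with $1$ in place of $v_n$. Both claims follow from $\kappa_n\to\infty$ and $\kappa_n=o(n)$. \fin

\end{document}
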